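\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Evaluation of Dynamic Risk\\ in Elliptic Diffusion Processes to Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study risk measures defined by a backward stochastic differential equation whose forward diffusion is uniformly elliptic and has bounded Lipschitz coefficients. The driver of a nonlinear coherent risk measure is never smooth. We show that this does not limit the order of approximation. For every coherent Lipschitz driver and every $k$, we construct a dual dynamic programming method with $N$ steps and error $O(N^{-k})$, for all continuous terminal costs of exponential growth. Each step maximizes an exact expectation over explicit feedback controls with a number of parameters independent of $N$, so the approximation is itself coherent and time-consistent. When the data are continuous semialgebraic functions of smooth functions, a second algorithm reaches accuracy $\eps$ in $O(\eps^{-\delta})$ operations on real numbers, for every $\delta>0$ and every fixed dimension $d$. It does not need convexity. In contrast, for $d\ge2$, deterministic methods that see a general coherent driver only through values and subgradients need at least $c\,\eps^{-(d-1)/2}$ of them.
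\end{abstract}

\section*{Introduction}

The purpose of this paper is to determine how fast the dynamic risk of a diffusion can be approximated when the driver of the backward stochastic differential equation (BSDE) is not differentiable. In the theory of coherent risk this is the only nonlinear case.

Coquet, Hu, M\'emin and Peng \cite{CHMP} proved that dominated time-consistent evaluations in a Brownian filtration are given by BSDEs. Coherence corresponds to convex and positively homogeneous drivers; see Barrieu and El Karoui \cite{BE}. Such a driver is either linear or has a kink at the origin, and the value function inherits the kink. For example, a solution of $v_t+\frac12v_{xx}+|v_x|=0$ is not of class $C^3$ near a simple zero of $v_x$. The singular set is not known in advance.

For Lipschitz drivers, Zhang \cite{Zhang} and Bouchard and Touzi \cite{BT} obtained order $\frac12$ in the time step. The higher orders of Gobet and Labart \cite{GL}, Crisan and Manolarakis \cite{CM}, and Chassagneux and Crisan \cite{CC} require a smooth driver. Rates below one for monotone approximations, in settings that allow degenerate noise, are due to Krylov \cite{Krylov}, Jakobsen, Picarelli and Reisinger \cite{JPR}, Blessing \emph{et al.} \cite{BJKL}, and Bensoussan \emph{et al.} \cite{BNTT}. As regards total cost, the multilevel Picard method of Hutzenthaler, Jentzen and Kruse \cite{HJK} treats heat equations with Lipschitz nonlinearities at cost $O(\eps^{-2-\delta})$, with polynomial dependence on the dimension.

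Our starting point is the dual method of Ruszczy\'nski and Yao \cite{RY}. They replace the dual control on each short interval by a constant. A maximization over processes thus becomes a maximization over a vector, and the approximation remains a coherent, time-consistent risk measure. They report order $\frac12$. This leaves two questions open. Which orders are compatible with coherence and with a vector problem of fixed dimension? How much does the kink add to the cost of evaluation?

We answer both for uniformly elliptic diffusions with bounded Lipschitz coefficients. Every order is attainable, for every coherent Lipschitz driver (Theorem \ref{t:order}). If the data are continuous semialgebraic functions of smooth functions, the total cost in fixed dimension is $O(\eps^{-\delta})$ for every $\delta>0$ (Theorem \ref{t:cost}). Neither result makes any assumption on the singular set. To our knowledge, the earlier guarantees for such drivers all have a fixed finite order.

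Both proofs rest on one observation. Near a given point, the solution is the sum of a smooth function, which carries the influence of the distant future, and a local term, which is determined by a contraction with a very small constant. A bounded number of local iterations therefore reproduces the singularities to any prescribed order. We combine this observation with Levi's parametrix \cite{Friedman} and with the splitting of heat potentials into local and history parts used by Greengard and Strain \cite{GS}. Local descriptions of nonsmooth solutions by finitely many parameters are in the spirit of Bers \cite{Bers} and Hairer \cite{Hairer}. Enlarging the one-step control family to raise the order goes back, in deterministic control, to Falcone and Ferretti \cite{FF}.

The results concern orders and complexity. Their constants grow rapidly with the order and the dimension, and we make no claim of practical efficiency. Theorem \ref{t:order}, like the analysis in \cite{RY}, assumes exact expectations. Theorem \ref{t:cost} counts all operations in the real-number model, but its output is not claimed to be a coherent functional of the terminal cost.

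Section \ref{s:problem} states the problem, and section \ref{s:integral} converts it to an integral equation. Section \ref{s:local} constructs accurate dual controls on one interval, and section \ref{s:order} assembles them. Section \ref{s:semi} develops the semialgebraic tools for the algorithm of section \ref{s:cost}. Lower bounds and examples follow in sections \ref{s:lower} and \ref{s:appl}.

\section{The Risk Measure and Its Dual Controls}
\label{s:problem}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. For $(t,x)\in[0,T]\times\Rb^d$, consider the system
\begin{align}
dX_s&=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s, & X_t&=x,\label{SDE}\\
dY_s&=-g(s,X_s,Y_s,Z_s)\,ds+Z_s\cdot dW_s, & Y_T&=\varPhi(X_T).\label{BSDE}
\end{align}
We write $\Sigma=\sigma\sigma^\top$. The following assumption is in force throughout.

\begin{assumption}\label{a:basic}
{\rm(i)} The functions $b$ and $\sigma$, with values in $\Rb^d$ and $\Rb^{d\times d}$, are bounded, uniformly Lipschitz in $x$, and uniformly $\frac12$-H\"older in $t$. Moreover, $\Sigma\ge c_0\mathbb{I}$ with $c_0>0$.

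{\rm(ii)} The driver $g$ is continuous, and Lipschitz in $(y,z)$ with constant $L$.

{\rm(iii)} The cost $\varPhi$ is continuous, and $|\varPhi(x)|+|g(t,x,0,0)|\le Me^{\beta|x|}$ for some $M,\beta\ge0$.
\end{assumption}

The system has a unique square-integrable solution, and $Y_s=v(s,X_s)$ for a deterministic function $v$; see \cite{EPQ}. The risk of $\varPhi(X_T)$ at time $t$ and state $x$ is $v(t,x)$. The letters $C$ and $c$ denote positive constants. They may depend on the constants in the assumptions and on the prescribed order, but not on step sizes or on the state.

\begin{assumption}\label{a:coherent}
The driver does not depend on $y$, and is convex and positively homogeneous in $z$.
\end{assumption}

Suppose this holds in the rest of the section. Then $g(t,x,z)=\max_{a\in A(t,x)}a\cdot z$, where $A(t,x)=\partial_zg(t,x,0)$ lies in the ball of radius $L$. The maximizer of least norm, $\hat a(t,x,z)$, is a Borel function.

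A \emph{feedback control} is a Borel function $\mu$ with $\mu(s,\xi)\in A(s,\xi)$. It defines a probability $\Pb^\mu_{t,x}$ through the density
\[
d\varGamma_s=\varGamma_s\,\mu(s,X_s)\cdot dW_s,\qquad \varGamma_t=1 .
\]
We say that $\mu$ is \emph{induced} by a Borel function $\tilde\zeta$ if $\mu(s,\xi)=\hat a(s,\xi,\tilde\zeta(s,\xi))$. Under $\Pb^\mu_{t,x}$ the process $X$ has bounded drift and volatility. Hence, for $p\ge1$ and $\psi(x)=\exp(\beta\sqrt{1+|x|^2})$,
\begin{equation}\label{moments}
\begin{gathered}
\Eb^\mu_{t,x}e^{p|X_s-x|}\le C_p,\qquad
\Eb^\mu_{t,x}|X_s-x|^p\le C_p(s-t)^{p/2},\\
\Eb^\mu_{t,x}\psi(X_s)\le e^{C(s-t)}\psi(x).
\end{gathered}
\end{equation}

\begin{lemma}\label{l:loss}
If $\mu$ is induced by $\tilde\zeta$ and $t\le t'\le T$, then
\[
0\le v(t,x)-\Eb^\mu_{t,x}v(t',X_{t'})\le 2L\,\Eb^\mu_{t,x}\int_t^{t'}|Z_s-\tilde\zeta(s,X_s)|\,ds .
\]
\end{lemma}
\begin{proof}
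By Girsanov's theorem, the middle expression equals $\Eb^\mu_{t,x}\int_t^{t'}[g(Z_s)-\mu\cdot Z_s]\,ds$, where the arguments $(s,X_s)$ are omitted. The stochastic integral has mean zero, because $\Eb^\mu_{t,x}(\int|Z_s|^2ds)^{1/2}<\infty$ by the Cauchy--Schwarz inequality. The integrand is nonnegative, and it equals $g(Z_s)-g(\tilde\zeta)+\mu\cdot(\tilde\zeta-Z_s)$.
\end{proof}

\section{An Equivalent Integral Equation}
\label{s:integral}

For $t<s$, let $\Pi(t,x;s,\xi)$ be the value at $\xi-x$ of the centered normal density with covariance $(s-t)\Sigma(s,\xi)$. Put $\Pi=0$ for $t\ge s$. Although $\Sigma$ need not be smooth, $\Pi$ is smooth in $(t,x)$ away from $(s,\xi)$. Let $\gamma_\tau(u)=\tau^{-d/2}e^{-c|u|^2/\tau}$, with a small fixed $c$. Differentiating, and absorbing polynomial factors in the exponential, we get
\begin{equation}\label{Pi}
|\partial_t^i\partial_x^\alpha\Pi(t,x;s,\xi)|\le C_{i,\alpha}\big(\sqrt{s-t}+|\xi-x|\big)^{-2i-|\alpha|}\gamma_{s-t}(\xi-x).
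\end{equation}
Define
\[
\Dc u=\Big(u,\ \nabla u,\ \partial_tu+\tfrac12\tr\big(\Sigma(t,x)\nabla^2u\big)\Big),\qquad K=\Dc\Pi,
\]
where $\Dc$ acts on $(t,x)$. The last component of $K$ is $\frac12\tr\big((\Sigma(t,x)-\Sigma(s,\xi))\nabla^2\Pi\big)$. Thus \eqref{Pi} gives
\begin{equation}\label{K}
|K(t,x;s,\xi)|\le C(s-t)^{-1/2}\gamma_{s-t}(\xi-x).
\end{equation}
For $w=(w^{(1)},w^{(2)},w^{(3)})\in\Rb\times\Rb^d\times\Rb$, set
\[
G(t,x,w)=w^{(3)}+b(t,x)\cdot w^{(2)}+g\big(t,x,w^{(1)},\sigma^\top(t,x)w^{(2)}\big).
\]
This function is uniformly Lipschitz in $w$, and we abbreviate it to $G(w)$. Our integral equation is
\begin{equation}\label{IE}
f=G(w_0+\Kc f),
\end{equation}
where
\begin{align*}
w_0(t,x)&=\int K(t,x;T,\xi)\varPhi(\xi)\,d\xi,\\
\Kc f(t,x)&=\int_t^T\!\!\int K(t,x;s,\xi)f(s,\xi)\,d\xi\,ds .
\end{align*}
We use two norms of the form
\[
\sup_{t<T,\ x\in\Rb^d}(T-t)^\nu e^{-\lambda(T-t)-\beta'|x|}\,|f(t,x)| .
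\]
The norm $\|\cdot\|_*$ has $(\nu,\beta')=(\frac12,\beta)$. The weaker norm $\|\cdot\|$ has $(\nu,\beta')=(\frac34,\beta+1)$.

\begin{lemma}\label{l:short}
Restrict the integration in $\Kc$ to a subset of $\{s-t\le\theta\}$, which may depend measurably on $(t,x)$. In either norm, the resulting operator has norm at most $C\min(\theta,1/\lambda)^{1/2}$, with $C$ independent of $\theta$ and $\lambda$.
\end{lemma}
\begin{proof}
We have $\int\gamma_u(\xi-x)e^{\beta'|\xi|}d\xi\le Ce^{\beta'|x|}$ for $u\le T$. By \eqref{K}, it remains to bound
\[
\tau^\nu\int_0^{\theta\wedge\tau}u^{-1/2}(\tau-u)^{-\nu}e^{-\lambda u}\,du,\qquad\tau=T-t .
\]
The part $u\le\tau/2$ is at most $2\int_0^\theta u^{-1/2}e^{-\lambda u}du$. The other part is present only if $\tau<2\theta$, and it is at most $C\sqrt\tau e^{-\lambda\tau/2}$. Both obey the stated bound.
\end{proof}

We now fix $\lambda$ so that the right-hand side of \eqref{IE} is $\frac12$-Lipschitz in $f$ for both norms.

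\begin{proposition}\label{p:rep}
Equation \eqref{IE} has a unique continuous solution on $[0,T)\times\Rb^d$ with $\|f\|_*<\infty$. The function $w=w_0+\Kc f$ satisfies
\begin{equation}\label{apriori}
|f(t,x)|+|w(t,x)|\le CM(T-t)^{-1/2}e^{\beta|x|}.
\end{equation}
Moreover, $v=w^{(1)}$ and $Z_s=\zeta(s,X_s)$, where $\zeta=\sigma^\top w^{(2)}$.
\end{proposition}
\begin{proof}
By \eqref{K}, $\|w_0\|_*\le CM$. By Lemma \ref{l:short}, $\Kc f$ is a locally uniform limit of integrals over $s>t+\theta$, so it is continuous. The contraction principle gives $f$ and \eqref{apriori}.

For $0<\eta\le1$, define the $C^{1,2}$ function
\[
u_\eta(t,x)=\int\Pi(t-\eta,x;T,\xi)\varPhi(\xi)\,d\xi+\int_t^T\!\!\int\Pi(t-\eta,x;s,\xi)f(s,\xi)\,d\xi\,ds .
\]
Applying $\Dc$ produces integrals with kernels bounded by $C(s-t)^{-1/2}\gamma_{s-t+\eta}$. The last component also contains the boundary term $-\int\Pi(t-\eta,x;t,\xi)f(t,\xi)\,d\xi$. The substitution $\xi=x+\sqrt\eta\,u$ shows that this term tends to $-f(t,x)$. Consequently,
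\[
\Dc u_\eta\to w-(0,0,f)
\]
pointwise as $\eta\to0$, with a uniform bound of the form \eqref{apriori}. We apply It\^o's formula to $u_\eta(s,X_s)$ on $[t,T']$, $T'<T$, and pass to the limit. By \eqref{IE},
\[
dw^{(1)}(s,X_s)=-g\big(s,X_s,w^{(1)},\zeta\big)\,ds+\zeta\cdot dW_s .
\]
Also, $|w^{(1)}|\le CMe^{\beta|x|}$, and the same substitution gives $w^{(1)}(T',\cdot)\to\varPhi$ locally uniformly as $T'\to T$. Therefore $w^{(1)}(T',X_{T'})\to\varPhi(X_T)$ in $L^2$. The time integral converges in $L^2$ by \eqref{apriori}, and hence so does the stochastic integral. We have found a square-integrable solution of \eqref{BSDE}, and uniqueness completes the proof.
\end{proof}

\section{Error Estimates for Feedback Controls on Small Intervals}
\label{s:local}

In this section Assumption \ref{a:coherent} holds and $M=1$. Fix an integer $q\ge1$, and put
\[
\ell=\frac{q(q+1)}2+2q+1,\qquad m=q\binom{\ell+d+1}{d+1}.
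\]
For $t_0<T$, $x_0\in\Rb^d$ and $0<\eta\le\frac12$, write
\[
\tau=T-t_0,\qquad \omega=e^{\beta|x_0|},\qquad r_j=\eta^j\sqrt\tau,
\]
and consider the nested cylinders $\Cc_j=[t_0,t_0+r_j^2]\times\{|x-x_0|\le r_j\}$.

A vector $\vartheta\in\Rb^m$ specifies $q$ polynomials,
\[
\pi_j(t,x)=\omega\sum_{i+|\alpha|\le\ell}\vartheta_{j,i,\alpha}\Big(\frac{t-t_0}{r_j^2}\Big)^i\Big(\frac{x-x_0}{r_j}\Big)^\alpha,\qquad j=1,\dots,q .
\]
Starting from $f_1=0$, define on $\Cc_{j+1}$
\begin{equation}\label{local}
w_{j+1}=\Dc\pi_j+\Kc(\1_{\Cc_j}f_j),\qquad f_{j+1}=G(w_{j+1}),\qquad j=1,\dots,q .
\end{equation}
Let $\zeta^\vartheta$ equal $\sigma^\top w^{(2)}_{q+1}$ on $\Cc_{q+1}$ and zero elsewhere, and let $\mu^\vartheta$ be the control it induces. The construction uses fewer than $q$ nested Gaussian integrals and does not involve $\varPhi$. We restrict $\vartheta$ to the finite grid
\[
\Theta_\eta=\eta^\ell\mathbb{Z}^m\cap[-1/\eta,1/\eta]^m .
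\]

\begin{lemma}\label{l:jet}
There are $C$ and $\eta_0>0$, independent of $\varPhi$, $t_0$ and $x_0$, such that for every $\eta\le\eta_0$ some $\vartheta\in\Theta_\eta$ satisfies
\[
\sup_{\Cc_{q+1}}|\zeta-\zeta^\vartheta|\le C\omega\tau^{-1}\eta^{q(q+1)/2}.
\]
\end{lemma}
\begin{proof}
For $j=1,\dots,q$, set
\[
h_j(t,x)=\int\Pi(t,x;T,\xi)\varPhi(\xi)\,d\xi+\int_{t_0}^T\!\!\int\Pi(t,x;s,\xi)\,(f-\1_{\Cc_j}f)(s,\xi)\,d\xi\,ds .
\]
If $(t,x)\in\Cc_{j+1}$, every contributing point $(s,\xi)$ has $\sqrt{s-t}+|\xi-x|\ge r_j/2$. By \eqref{Pi} and \eqref{apriori}, $h_j$ is smooth on $\Cc_{j+1}$, and there
\[
|\partial_t^i\partial_x^\alpha h_j|\le C_{i,\alpha}\,\omega\,r_j^{-2i-|\alpha|},\qquad w=\Dc h_j+\Kc(\1_{\Cc_j}f).
\]
In the variables $((t-t_0)/r_j^2,(x-x_0)/r_j)$, the function $h_j/\omega$ has bounded derivatives, and $\Cc_{j+1}$ has diameter at most $3\eta$. Take its Taylor polynomial of degree $\ell$ at the origin, and round the coefficients to $\eta^\ell\mathbb{Z}$. For small $\eta$ this defines $\vartheta\in\Theta_\eta$. The errors in the derivatives of order at most two are $O(\eta^{\ell-1})$. In the original variables,
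\[
\sup_{\Cc_{j+1}}|\Dc(h_j-\pi_j)|\le C\omega r_j^{-2}\eta^{\ell-1}\le C\omega\tau^{-1}\eta^{q(q+1)/2}.
\]
Let $e_j=\sup_{\Cc_j}|f-f_j|$. Since $\Cc_j$ has duration $r_j^2$, \eqref{K} and \eqref{local} give
\[
e_{j+1}+\sup_{\Cc_{j+1}}|w-w_{j+1}|\le Cr_je_j+C\omega\tau^{-1}\eta^{q(q+1)/2}.
\]
We have $e_1\le C\omega\tau^{-1}$ by \eqref{apriori}, and $r_j\le\sqrt T\eta^j$. By induction, the left-hand side is at most $C\omega\tau^{-1}\eta^{j(j+1)/2}$. Take $j=q$.
\end{proof}

The exponent of the error is quadratic in $q$, while that of the size of the last cylinder is linear in $q$. This is the source of the high order.

\begin{lemma}\label{l:step}
Let $\eta\le\eta_0$ and $\Delta=\tau\eta^{2q+4}$. The vector $\vartheta$ of Lemma \ref{l:jet} satisfies
\[
v(t_0,x_0)-\Eb^{\mu^\vartheta}_{t_0,x_0}v(t_0+\Delta,X_{t_0+\Delta})\le C\omega\,(\Delta/\tau)^{(q-1)/4}.
\]
\end{lemma}
\begin{proof}
We apply Lemma \ref{l:loss}. Times with $(s,X_s)\in\Cc_{q+1}$ contribute at most $C\omega\eta^{q(q+1)/2}$, because $\Delta\le\tau$. At the other times, $|X_s-x_0|>r_{q+1}=\sqrt\Delta/\eta$, and the integrand is at most $C\tau^{-1/2}e^{\beta|X_s|}$. By \eqref{moments}, this event has probability at most $C_p\eta^p$ for every $p$. The Cauchy--Schwarz inequality bounds its contribution by $C\omega\eta^{q(q+1)/2}$ as well. Finally,
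\[
\eta^{q(q+1)/2}=(\Delta/\tau)^{q(q+1)/(4q+8)},\qquad q(q+1)\ge(q-1)(q+2). \qedhere
\]
\end{proof}

\section{Coherent Approximations of Arbitrary Order}
\label{s:order}

Given integers $k\ge1$ and large $N$, choose
\[
q=4k+9,\qquad \varsigma=\frac{2k\log N}{N-1},\qquad\eta=\varsigma^{1/(2q+4)} .
\]
We use the dates $t_i=T-T(1-\varsigma)^i$, $i<N$, and $t_N=T$. For $i\le N-2$, let $\mathcal M_i(x)$ consist of the controls $\mu^\vartheta$, $\vartheta\in\Theta_\eta$, constructed at $(t_i,x)$. Let $\mathcal M_{N-1}(x)$ contain only the control induced by zero. The method is
\begin{equation}\label{DP}
\tilde v_N=\varPhi,\qquad\tilde v_i(x)=\max_{\mu\in\mathcal M_i(x)}\Eb^\mu_{t_i,x}\,\tilde v_{i+1}(X_{t_{i+1}}).
\end{equation}
The controls depend on $x$ in a Borel way, so the functions $\tilde v_i$ are Borel. Each step is a maximum of finitely many expectations. It is therefore monotone, convex, positively homogeneous, and has the translation property. The composition of the steps is a time-consistent coherent risk measure.

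\begin{theorem}\label{t:order}
Suppose Assumptions \ref{a:basic} and \ref{a:coherent} hold, and let $k\ge1$. There are $C$ and $N_0$, independent of $\varPhi$ and $M$, such that for $N\ge N_0$
\[
0\le v(t_i,x)-\tilde v_i(x)\le CMe^{\beta|x|}N^{-k},\qquad 0\le i\le N,\quad x\in\Rb^d .
\]
Each maximization in \eqref{DP} is over at most $N^\kappa$ points of $\Rb^m$, where $m$ and $\kappa$ depend only on $k$ and $d$.
\end{theorem}
\begin{proof}
Both $v$ and $\tilde v$ are positively homogeneous in $\varPhi$, so we may take $M=1$. The lower bound follows from Lemma \ref{l:loss} by backward induction.

Let $\delta_i=\sup_x[v(t_i,x)-\tilde v_i(x)]/\psi(x)$. Since $T-t_{N-1}\le TN^{-2k}$, Lemma \ref{l:loss}, \eqref{moments} and \eqref{apriori} give $\delta_{N-1}\le CN^{-k}$. For $i\le N-2$ we have $t_{i+1}-t_i=\varsigma(T-t_i)$. Inserting the control of Lemma \ref{l:step} in \eqref{DP}, and using \eqref{moments}, we obtain
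\[
\delta_i\le C\varsigma^{k+2}+e^{C(t_{i+1}-t_i)}\delta_{i+1}.
\]
Hence $\delta_i\le C(N\varsigma^{k+2}+N^{-k})\le CN^{-k}$. The last assertion follows from $|\Theta_\eta|\le(3\eta^{-\ell-1})^m$ and $\varsigma\ge1/N$.
\end{proof}

\begin{remark}
The bound $N^\kappa$ is an essential part of the statement, since an unrestricted parametrization could encode all controls in one real number. Theorem \ref{t:lower} shows that a power of $N$ is necessary.
\end{remark}

\section{Computing with Semialgebraic Functions}
\label{s:semi}

To bound the total cost, we must evaluate nested nonsmooth integrals such as \eqref{local} cheaply. We use the real-number model: arithmetic, comparisons, memory access, and the functions $\sqrt{\,\cdot\,}$, $\exp$, $\log$, $\cos$ have unit cost. The approximation of semialgebraic objects by few regular pieces is a theme of Yomdin \cite{Yomdin} and of Binyamini and Novikov \cite{BN}. A calculus of piecewise polynomials in one variable was studied by Kone\v cn\'y and Neumann \cite{KN}. We prove directly the algorithmic statements that we need.

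A subset of $\Rb^n$ has \emph{complexity} at most $D$ if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The complexity of a function is that of its graph. There is no restriction on the coefficients. We use four classical facts.

\smallskip
(S1) A set defined by a first-order formula of bounded length, with polynomials of bounded degree, has bounded complexity. Its description can be computed in a bounded number of operations. This is quantifier elimination, with the coefficients treated as variables \cite{BPR}.

(S2) Given $s$ subsets of $[0,1]^n$ of bounded complexity, one can partition the cube into sets of bounded complexity, each contained in or disjoint from every given set. The partition and these relations can be computed in $O(s^{c(n)})$ operations, where \emph{the exponent depends only on $n$} \cite{BPR,CEGS}. Indeed, the boundary points of the fibers along the last coordinate are given by $O(s)$ partial functions of bounded complexity. Their domains, their order, and the inclusion of their graphs and of the bands between them in the given sets are described by $O(s^3)$ conditions in $n-1$ variables. Induction and (S1) apply.

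(S3) A continuous semialgebraic function $\varphi$ on a Euclidean space has polynomial growth, and for some $\alpha\in(0,1]$ it satisfies \cite[Sec.~2.6]{BCR}
\[
|\varphi(u)-\varphi(u')|\le C(1+|u|+|u'|)^C|u-u'|^\alpha .
\]

(S4) If a polynomial $P$ of degree at most $D$ has a coefficient of modulus one, the set $\{x\in[0,1]^n:|P(x)|<\eps\}$ has measure at most $C_{n,D}\,\eps^{1/D}$ \cite{BG}.

\smallskip
We first show that every root of a polynomial is close to one of a few universal polynomials in its coefficients.

\begin{lemma}\label{l:roots}
Fix integers $n\ge0$, $k\ge1$, and $\delta>0$. For each $N\ge2$, one can compute in $O(N^\delta)$ operations a list of complex polynomials in $\mathbf c=(\mathbf c_0,\dots,\mathbf c_n)$, of degree bounded independently of $N$, with the following property. If
\[
P(y)=\sum_{i=0}^n\mathbf c_iy^i,\qquad N^{-k}\le|\mathbf c|\le N^k,\qquad P(y_*)=0,\qquad|y_*|\le N^k,
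\]
then $|R(\mathbf c)-y_*|\le N^{-k}$ for some $R$ in the list. Here $\mathbf c$ and $y_*$ may be complex.
\end{lemma}
\begin{proof}
A list for $N$ also serves smaller $N$, so we may assume that $N$ is large. We use induction on $n$; the case $n=0$ is vacuous. Put $\eta=N^{-\delta/10}$.

Let $y'$ be a point of $\{0\}\cup\{P'=0\}$ nearest to $y_*$, and let $r=|y_*-y'|$. Then $r\le N^k$ and $|y'|\le2N^k$. Since $\mathbf c_0=-\sum_{i\ge1}\mathbf c_iy_*^i$, the coefficient vector of $P'$ has norm between $N^{-k'}$ and $N^{k'}$, with $k'$ depending only on $n$ and $k$. The induction hypothesis gives a list, computed in $O(N^{\delta/10})$ operations and supplemented by the zero polynomial, that contains $R_0$ with
\[
|R_0(\mathbf c)-y'|\le\tfrac12\eta N^{-k}.
\]
If $r\le\frac12N^{-k}$, the polynomial $R_0$ suffices.

Suppose $r>\frac12N^{-k}$. The zeros $y_j$ of $P'$ satisfy $|y_*-y_j|\ge r$, and
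\[
P'(y)=P'(y_*)\prod_j\Big(1+\frac{y-y_*}{y_*-y_j}\Big).
\]
Comparing coefficients gives $N^{-k''}\le|P'(y_*)|\le N^{k''}$ for some $k''=k''(n,k)>k$. The same formula gives $P'(y)/P'(y_*)=1+O(\eta)$ on the disc $|y-y_*|\le2\eta r$.

Using square grids on dyadic annuli, form a set $E$ of $O(\eta^{-2}\log N)$ points that approximates, with relative error $\eta$, every complex number of modulus in $[N^{-k''},N^{k''}]$. There are $u_1,u_2\in E$ with
\[
|u_1-(y_*-y')|\le\eta r,\qquad|u_2P'(y_*)-1|\le\eta .
\]
The point $R_0(\mathbf c)+u_1$ lies in the disc above. The map $y\mapsto y-u_2P(y)$ fixes $y_*$, and its derivative on the disc has modulus at most $C\eta\le\sqrt\eta$. After $\lceil40k/\delta\rceil$ iterations from $R_0(\mathbf c)+u_1$, the distance to $y_*$ is at most $N^{-k}$.

The final iterate is a polynomial in $\mathbf c$ of bounded degree, determined by $(R_0,u_1,u_2)$. We list these polynomials for all triples, together with all $R_0$. Their number is $O(N^{\delta/2}\log^2N)$.
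\end{proof}

A \emph{spline} of complexity $D$ is a finite sum $\sum_jR_j\1_{S_j}$, where the polynomials $R_j$ have degree at most $D$ and the sets $S_j\subset[0,1]^n$ have complexity at most $D$.

Consider a family of functions $u$ on $[0,1]^n$, each specified by an input that includes an integer $N\ge2$. We call the family \emph{tame} if $|u|\le N^C$ and, for all $k,\delta>0$, an algorithm computes in $O(N^\delta)$ operations a spline $\tilde u$ of complexity $O(1)$ with
\[
\|u-\tilde u\|_{L^1}=O(N^{-k}).
\]
The implied constants may depend on $k$ and $\delta$. Neither they nor $C$ depend on the input. We identify other boxes affinely with the unit cube. We also allow $n=0$, in which case $u$ is a number and $\tilde u$ is an approximate value.

By (S2), applied with a smaller $\delta$, we may assume that the sets $S_j$ partition the cube. Splitting each into three parts, we may also truncate $\tilde u$ to $[-N^C,N^C]$.

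\begin{lemma}\label{l:basic}
The following families are tame:

{\rm(i)} semialgebraic functions of bounded complexity, given by their descriptions, with $|u|\le N^C$;

{\rm(ii)} smooth functions with $|\partial^\alpha u|\le C_\alpha N^C(\log N)^{C|\alpha|}$ for all $\alpha$, which can be evaluated at a point in $O(\log^CN)$ operations.
\end{lemma}
\begin{proof}
(i) The graph of $u$ has empty interior. Hence the product $P(x,y)=\sum_i\mathbf c_i(x)y^i$ of the nonzero polynomials in its description vanishes on it. Its degree is at most some constant $D$. Normalize $P$ so that its largest coefficient has modulus one. By (S4), $|\mathbf c(x)|\ge N^{-k'}$ outside a set of measure $O(N^{-k'/D})$.

Apply Lemma \ref{l:roots} with a large $k'$ and a small $\delta'$. Outside the exceptional set, the cube is covered by the $O(N^{\delta'})$ sets
\[
S_R=\big\{x:\ |u(x)-\operatorname{Re}R(\mathbf c(x))|\le N^{-k'}\big\}.
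\]
They have bounded complexity by (S1). Refine them by (S2). On each part that lies in some $S_R$, use one of the corresponding polynomials $\operatorname{Re}R(\mathbf c(x))$; on the other parts use zero. The $L^1$ error is $O(N^{-k'}+N^{C-k'/D})$, and the cost is $O(N^{c(n)\delta'})$.

(ii) Divide the cube into subcubes of side about $N^{-\delta'}$, and interpolate on each by a polynomial of degree $l$ in every variable. The cost is $O(N^{n\delta'}\log^CN)$. The uniform error is $O\big(N^C(N^{-\delta'}\log^CN)^{l+1}\big)$. Choose $\delta'$ small and then $l$ large.
\end{proof}

\begin{lemma}\label{l:closure}
Tameness is preserved by:

{\rm(i)} adding dummy variables, and summing $O(\log^CN)$ members of a family;

{\rm(ii)} substituting finitely many tame functions in a fixed continuous semialgebraic function, in particular taking products;

{\rm(iii)} the map $u\mapsto e^{-|u|}$;

{\rm(iv)} integrating over one variable.
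\end{lemma}
\begin{proof}
Part (i) is immediate. In the other cases, we first replace the arguments by truncated splines on a common partition $\{S_j\}$ with $O(N^{\delta/2})$ parts and with error $O(N^{-k'})$. For large $k'$ this changes the result by $O(N^{-k})$ in $L^1$. In case (ii) this follows from (S3) and Jensen's inequality.

In case (ii), it remains to approximate the sum of the functions $\varphi(R_j)\1_{S_j}$. In case (iv), the summands are $\int_0^1R_j(x,y)\1_{S_j}(x,y)\,dy$. In both cases they are semialgebraic, of bounded complexity, and bounded by $N^C$. For (iv), this holds because the fibers of $S_j$ are unions of boundedly many intervals with semialgebraic endpoints, and $R_j$ has a polynomial primitive. Fact (S1) provides their descriptions. We apply Lemma \ref{l:basic}(i) to each summand, with error $O(N^{-k-\delta})$ and cost $O(N^{\delta/2})$.

In case (iii), approximate $e^{-|y|}$ by zero for $|y|>k\log N$, and elsewhere by Taylor polynomials of a high fixed degree on intervals of length $N^{-\delta/4}$, with $0$ as a knot. The uniform error is $O(N^{-k})$. The composition with the spline is again a spline.
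\end{proof}

\section{Risk Evaluation at Subpolynomial Cost}
\label{s:cost}

Assumption \ref{a:coherent} is not needed in this section. We assume instead that the nonsmoothness of the data is semialgebraic.

\begin{assumption}\label{a:semi}
There is a smooth vector function $U(t,x)$ with $|\partial_{t,x}^\alpha U|\le C_\alpha e^{\beta|x|}$ for all $\alpha$, such that $b$ and $\sigma$ are functions of $U(t,x)$, the cost $\varPhi$ is a function of $U(T,x)$, and $g$ is a function of $(U(t,x),y,z)$. These four outer functions are defined on whole Euclidean spaces, and are continuous and semialgebraic. Their descriptions are given, and $U$ can be evaluated at unit cost.
\end{assumption}

Fix an integer $k\ge1$. For large $N$, put
\[
\Delta=T/N,\qquad t_i=i\Delta,\qquad\theta=N^{-4k},\qquad n=\lceil\log^2N\rceil .
\]
Let $B=[-\bar r,\bar r)^d$, where $\bar r$ is the first multiple of $\sqrt\Delta$ above $k\log N$. A \emph{cell of level $i$} is the product of $[t_i,t_{i+1})$ and one of the cubes of side $\sqrt\Delta$ that tile $B$. The total number of cells is $J=O(N^{1+d/2}\log^dN)$. Let $\chi$ be the indicator of $[0,T-\theta]\times B$, and let $\tilde w_0$ be $w_0$ with $\varPhi$ replaced by $\1_B\varPhi$.

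For $t\in[t_i,t_{i+1})$, let $\Kc^{\rm far}$ be the part of $\Kc$ with $s>t_{i+2}$, and let $\Kc^{\rm near}$ be the part with
\begin{equation}\label{near}
t+\theta\le s\le t_{i+2},\qquad|\xi-x|\le\sqrt\Delta\log N .
\end{equation}
Then
\begin{equation}\label{cuts}
\|(1-\chi)f\|+\|w_0-\tilde w_0\|+\|\Kc-\Kc^{\rm near}-\Kc^{\rm far}\|\le CN^{-k}.
\end{equation}
The first two bounds follow from \eqref{K}, \eqref{apriori}, and the extra factor $(T-t)^{1/4}e^{-|x|}$ in the weaker norm. The third follows from Lemma \ref{l:short} for $s<t+\theta$, and from the Gaussian tail, of size $e^{-c\log^2N}$, for the rest.

The algorithm stores on each cell $Q$ a polynomial $\pi_Q$ of degree at most $n$ in each variable. Let $H=\Dc\pi_Q$ on $Q$, and $H=0$ outside the cells. The stored polynomials determine
\begin{equation}\label{iter}
f_0=0,\qquad f_{j+1}=\chi\,G\big(\tilde w_0+H+\Kc^{\rm near}f_j\big),\qquad\tilde f=f_{2k}.
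\end{equation}
We call level $i$ \emph{accurate} if, on each of its cells, $\pi_Q$ differs by at most $N^{-k-2}$ at the tensor Chebyshev nodes from
\begin{equation}\label{history}
h_i(t,x)=\int_{t_{i+2}\wedge T}^T\int\Pi(t,x;s,\xi)\tilde f(s,\xi)\,d\xi\,ds .
\end{equation}
The function $h_i$ depends only on the polynomials of levels $i+2$ and higher. The levels can therefore be computed backward in time.

\begin{lemma}\label{l:error}
There are $C$, $C_1$ and $N_0$, independent of $i$, with the following property. If $N\ge N_0$ and levels $i,\dots,N-1$ are accurate, then $\|\tilde f-f\|\le CN^{-k}$ on $[t_i,T)$, and $\sup_Q|\pi_Q|\le N^{C_1}$ on the cells of these levels.
\end{lemma}
\begin{proof}
All operators involve only later times, so we take all norms over $[t_i,T)$. The norm $\|\tilde f\|$ is finite, because \eqref{iter} has finitely many steps.

Consider a cell of level $i'\ge i$ and a real point $(t,x)$ in its closure. In \eqref{history} we have $\tau:=s-t\ge\Delta$. Perturb $t$ by a complex number of modulus at most $\Delta/2$, and each coordinate of $x$ by at most $\sqrt\Delta/2$. The perturbed value of $1/(s-t)$ has real part at least $2/(3\tau)$ and modulus at most $2/\tau$. The real part of the Gaussian exponent is then at most
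\[
-c\,|\xi-x|^2/\tau+C|\xi-x|/\sqrt\tau+C .
\]
Thus $h_{i'}$ extends holomorphically to these perturbations, with modulus at most $S=Ce^{(\beta+1)|x|}\|\tilde f\|$.

Rescale the cell to the unit cube. The geometric decay of Chebyshev coefficients, the polynomial bound on Lebesgue constants, and Markov's inequality \cite{Trefethen}, applied in each variable, give
\begin{equation}\label{cheb}
\|h_{i'}-\pi_Q\|_{C^2}\le Cn^C\big(Se^{-cn}+N^{-k-2}\big).
\end{equation}
Undoing the scaling costs a factor $CN$. Since $\Dc h_{i'}=\Kc^{\rm far}\tilde f$, we get
\[
\|\chi(H-\Kc^{\rm far}\tilde f)\|\le CN^{-k}(1+\|\tilde f\|).
\]
In particular, $\|f_1\|\le C(1+\|\tilde f\|)$. By Lemma \ref{l:short}, the iteration \eqref{iter} has Lipschitz constant $C\sqrt\Delta$, and so
\[
\|f_{2k+1}-\tilde f\|\le(C\sqrt\Delta)^{2k}\|f_1\|\le CN^{-k}(1+\|\tilde f\|).
\]
Together with \eqref{cuts}, the last two estimates yield
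\[
\|\tilde f-\chi G(w_0+\Kc\tilde f)\|\le CN^{-k}(1+\|\tilde f\|).
\]
Comparing with \eqref{IE}, and using \eqref{cuts} again, we obtain
\[
\|\tilde f-f\|\le\tfrac12\|\tilde f-f\|+CN^{-k}\big(1+\|f\|+\|\tilde f-f\|\big).
\]
For large $N$ this proves the first assertion. It follows that $S\le N^C$ on all cells considered, and \eqref{cheb} gives the second.
\end{proof}

The depth of the formula \eqref{iter} grows with $k$. The next lemma shows that this does not affect the exponent of the cost, because each cell interacts with only a few others.

\begin{lemma}\label{l:tame}
Let the input consist of $N$ and polynomials of levels $i,\dots,N-1$ with $\sup_Q|\pi_Q|\le N^{C_1}$. For each fixed $j$, the restrictions of $f_j$ to the cells of these levels form a tame family. So do the numbers
\begin{equation}\label{numbers}
\tilde w_0(t,x)\qquad\text{and}\qquad\int_Q\1_{\{s\ge t+\theta\}}K(t,x;s,\xi)\tilde f(s,\xi)\,d\xi\,ds,
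\end{equation}
where such a cell $Q$ and the point $(t,x)\in[0,T-\theta]\times\overline B$ are part of the input.
\end{lemma}
\begin{proof}
We use Lemmas \ref{l:basic} and \ref{l:closure} repeatedly. The function $U$ is tame on cells, and $U(T,\cdot)$ is tame on $B$. Hence $b$, $\sigma$ and $\varPhi$ are tame. On the rescaled cell, Markov's inequality gives $|\partial^\alpha\pi_Q|\le(2n^2)^{|\alpha|}N^{C_1}$. Thus $\pi_Q$ and its first two derivatives are tame, and so is $H$.

Each component of $K$ has the form $P_1e^{-|P_2|}$, where $P_1$ and $P_2$ are fixed polynomials in
\[
(s-t)^{-1/2},\quad\xi-x,\quad\Sigma(t,x),\quad\Sigma(s,\xi),\quad(\det\Sigma(s,\xi))^{-1/2}.
\]
On $\{s-t\ge\theta\}$, the first argument equals $\max(s-t,\theta)^{-1/2}$, which is tame by Lemma \ref{l:basic}(i). The last equals $\max(\det\Sigma,c_0^d)^{-1/2}$, a continuous semialgebraic function of $\Sigma$. Therefore $K\1_{\{s-t\ge\theta\}}$ is tame on products of two cells. The same is true with the indicator of \eqref{near}, with $s=T$ and $\xi\in B$, and with $(t,x)$ held fixed. Integrating over $B$, we see that $\chi\tilde w_0$ is tame on cells.

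Suppose $f_j$ is tame on cells. On a given cell, $\Kc^{\rm near}f_j$ is a sum of integrals over $O(\log^dN)$ neighboring cells, so it is tame. Since $G$ is a continuous semialgebraic function of $(U,w)$, the function $f_{j+1}$ is tame. Induction, followed by one more multiplication and integration, completes the proof.
\end{proof}

\begin{theorem}\label{t:cost}
Suppose Assumptions \ref{a:basic} and \ref{a:semi} hold. For every $\delta>0$ there are a constant $C$ and a deterministic algorithm, both depending on $\delta$, $d$ and the data, with the following property. Given $\eps\in(0,\frac12)$, $0\le t\le T-\eps$ and $|x|\le\log(1/\eps)$, the algorithm computes $v(t,x)$ and $\zeta(t,x)$ with error at most $\eps$ in at most $C\eps^{-\delta}$ operations of the real-number model.
\end{theorem}
\begin{proof}
We compute accurate levels by backward induction. On the last two levels we take $\pi_Q=0$. Suppose the levels above $i$ are accurate. By Lemma \ref{l:error}, their polynomials satisfy the hypothesis of Lemma \ref{l:tame}. A nodal value of $h_i$ is the sum of the first components of at most $J$ integrals \eqref{numbers}. For large $N$, each can be computed with error $N^{-k-2}/J$ in $O(N^{1/2})$ operations. Interpolation then makes level $i$ accurate. The total cost is
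\[
O\big(J^2n^{C}N^{1/2}\big)=O(N^{d+3}),
\]
and this exponent does not depend on $k$.

Next, we sum the numbers \eqref{numbers} at the given point, computing each with error $N^{-k}/J$. Up to this error, the result is $\tilde w_0+\Kc\tilde f$ with the part $s<t+\theta$ omitted. By \eqref{cuts} and Lemmas \ref{l:short} and \ref{l:error}, it differs from $w(t,x)$ by at most
\[
CN^{-k}(T-t)^{-3/4}e^{(\beta+1)|x|}\le CN^{-k}\eps^{-\beta-2}.
\]
Choose
\[
k\ge1+(\beta+3)(d+3)/\delta,\qquad N=\max\big(N_0,\lceil\eps^{-\delta/(d+3)}\rceil\big).
\]
Then $N^{-k}\le\eps^{\beta+3}/N$. In particular, $t\le T-\theta$ and $x\in B$, as Lemma \ref{l:tame} requires. The error in $w(t,x)$ is at most $C\eps/N$. Increasing $N_0$ and applying Proposition \ref{p:rep} finishes the proof.
\end{proof}

\section{Lower Bounds}
\label{s:lower}

We show that the number of controls in Theorem \ref{t:order} must grow like a power of $N$, and that Theorem \ref{t:cost} depends on knowing the formula for the driver. The argument adapts the classical obstruction to approximating a ball by polytopes \cite{BI}.

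\begin{theorem}\label{t:lower}
Let $d\ge2$, $T=1$, $b=0$, $\sigma=\mathbb{I}$, and $g(z)=|z|$. There is $c>0$, depending only on $d$, such that the following hold.

{\rm(i)} Consider any recursion of the form \eqref{DP}, with any dates, and with at most $n$ feedback controls at each $(i,x)$, chosen measurably and independently of $\varPhi$. For some unit vector $u$, the cost $\varPhi(x)=u\cdot x$ gives $v(0,0)-\tilde v_0(0)\ge c\,n^{-2/(d-1)}$.

{\rm(ii)} Consider a deterministic algorithm that accesses the driver only by querying its value and its least-norm subgradient. Suppose it computes $v(0,0)$ within $\eps$ for $\varPhi(x)=|x|$ and every convex, positively homogeneous, $1$-Lipschitz driver depending only on $z$. Then on $g$ it makes at least $c\,\eps^{-(d-1)/2}-1$ queries.
\end{theorem}
\begin{proof}
A spherical cap of height $h$ has relative measure $O(h^{(d-1)/2})$. Hence, with $h_n=c\,n^{-2/(d-1)}$, any points $a_1,\dots,a_n$ of the unit ball satisfy
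\begin{equation}\label{caps}
\max_ja_j\cdot u\le1-h_n\quad\text{for at least half of the unit vectors }u .
\end{equation}
Also, for any adapted control with $|\mu|\le1$ and any event $E$,
\begin{equation}\label{change}
\Pb(E)^2\le\Pb^\mu(E)\,\Eb[\varGamma_1^{-1}]\le3\,\Pb^\mu(E).
\end{equation}

(i) Let $(t_{i+1}-t_i)a_{ij}(x)$ be the mean increment of $X$ under the $j$th control at $(i,x)$. Then $|a_{ij}|\le1$. Define the event
\[
E_i^u=\big\{\max_ja_{ij}(W_{t_i})\cdot u\le1-h_n\big\}.
\]
For $\varPhi(x)=u\cdot x$ we have $v(0,0)=1$ and $\tilde v_0(0)=\Eb^\mu[u\cdot W_1]$, where $\mu$ concatenates the maximizing controls. By \eqref{change},
\[
v(0,0)-\tilde v_0(0)\ge\frac{h_n}3\sum_i(t_{i+1}-t_i)\,\Pb(E_i^u)^2 .
\]
By \eqref{caps} and Jensen's inequality, the average of the right-hand side over $u$ is at least $h_n/12$.

(ii) Suppose the algorithm makes $n$ queries on $g$. Let $a_j$ be the directions of the nonzero queries, and put $g'(z)=\max(0,\max_ja_j\cdot z)$. The driver $g'$ gives the same answers, so its value function satisfies $|v(0,0)-v'(0,0)|\le2\eps$. Writing $g'(Z)-g'(Z')=\mu\cdot(Z-Z')$ with $|\mu|\le1$, we obtain
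\[
v(0,0)-v'(0,0)=\Eb^\mu\int_0^1\big(|Z_s|-g'(Z_s)\big)\,ds .
\]
Here $Z$ belongs to the driver $g$ and does not depend on the algorithm. By uniqueness, the law of $Z_s$ is rotation invariant. Since $|W_1|$ is not constant, there is $r>0$ with $I:=\int_0^1\Pb(|Z_s|\ge r)^2ds>0$. Apply \eqref{caps} to the points $a_j$ and $0$, and then apply \eqref{change}. This gives $2\eps\ge rh_{n+1}I/12$, which is the required bound.
\end{proof}

\section{Applications}
\label{s:appl}

\subsection{Risk-Adjusted Prices of Option Portfolios}

The multidimensional example of \cite{RY} has $d$ geometric Brownian motions, a portfolio of call options, and the driver $-ry+\gamma|z|$. Suppose that the volatility matrix is nonsingular. In logarithmic prices, $b$ and $\sigma$ are constant, and the payoff is a piecewise linear function of $U(x)=(e^{x_1},\dots,e^{x_d})$. Assumptions \ref{a:basic} and \ref{a:semi} hold with $\beta=1$. By Theorem \ref{t:cost}, the buyer's and the seller's prices can be computed within $\eps$ in $O(\eps^{-\delta})$ operations. The process $e^{r(T-t)}Y_t$ has the coherent driver $\gamma|z|$, so Theorem \ref{t:order} applies to it. The same conclusions hold for basket, spread, and best-of options.

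\subsection{Risk-Averse Control of the Drift}

Suppose a decision maker adds the drift $\sigma u$, with $u$ in a nonempty compact semialgebraic set $\mathcal U$, and pays a continuous semialgebraic running cost $\phi(x,u)$. If risk is measured with a semialgebraic coherent driver $g_0$, the dynamic programming equation has the driver
\[
g(x,z)=g_0(z)+\min_{u\in\mathcal U}\{\phi(x,u)+u\cdot z\}.
\]
In general this function is neither smooth nor convex. It is continuous, Lipschitz in $z$, of polynomial growth, and semialgebraic by (S1). Whenever $b$, $\sigma$ and $\varPhi$ satisfy Assumptions \ref{a:basic} and \ref{a:semi}, Theorem \ref{t:cost} solves the equation at cost $O(\eps^{-\delta})$, whatever the geometry of the switching surfaces.

\end{document}
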